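# From Memorization to Generalization in Relation Learning: An Exact Solution for Wide Encoder–Decoder Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the gradient flow of a network that learns a relation on $n$ elements by feeding pairs of trainable embeddings to a nonlinear decoder. The embeddings have unit norm and start nearly orthonormal. The decoder is a smooth multilayer perceptron of any fixed depth, taken at infinite width in the kernel parametrization and started at zero output. We let $n\to\infty$ with the training fraction $p$ and $n^2\eta_{\rm enc}/\eta_{\rm dec}$ fixed, where $\eta_{\rm enc}$ and $\eta_{\rm dec}$ are the two learning rates. For square loss we obtain the predictions at every time. This holds for every relation if the two arguments have separate embeddings, and for a class containing all symmetric relations and total orders if the embeddings are shared. When $p$ is then sent to zero, the trained network soft-thresholds the singular values of the centered relation, at a level proportional to $\sqrt{\eta_{\rm dec}/\eta_{\rm enc}}/(pn)$. This gives a sharp memorization–generalization boundary. For cross-entropy and equivalence relations with $k\ge3$ equal classes, we prove in the same limit that the network groks without weight decay, after a delay exponential in this level.

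## I. Introduction

A network that sees part of a knowledge graph can fit it in two ways. It can store the observed pairs, or it can build representations that also predict the others. Experiments show that the outcome depends strongly on how fast the embeddings learn relative to the decoder [1–3]. They also show that generalization can arrive long after the training set has been fitted, which is called grokking [4]. A theory of this competition should start from the relation, the amount of data, the decoder and the learning rates, and return the predictions of the trained network.

Baek, Liu and Tegmark [1] approached this problem with two separate models. One estimates the required data from a description length. The other treats embeddings as particles, called repons, and asks whether two of them collide under a locally linear decoder; see also [5].

More complete analyses exist in neighboring settings. In the fixed-kernel limit, the architecture only detects which elements two pairs share [6]; related kernel models of ordered relations are studied in [7]. Linear networks can be solved mode by mode [8], including with unequal learning rates [9], and gradient descent on an explicit factorization provably completes low-rank matrices [10]. You et al. [11] showed that a ratio of learning rates can act as a regularization weight, for a low-rank-plus-sparse model with commuting measurements. Grokking has been analyzed through weight decay and margins [12, 13], through slow feature learning [14], and in statistical models without weight decay [15]. To our knowledge, these works do not determine (a) the test predictions of jointly trained embeddings and a deep nonlinear decoder, or (b) the resulting phase boundaries.

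In this paper, we determine both for high-dimensional unit-norm embeddings and an infinitely wide decoder. We prove that as $n\to\infty$ the output splits into a lookup table and a generalizing part, both governed by one three-variable differential equation. The decoder enters through only three numbers.

For the *statics* of generalization, we use square loss. With $m=pn^2$ examples, and in the limit $n\to\infty$ followed by $p\to0$, the network learns more than row and column averages exactly when

$$
m>m_c=\frac{\chi}{\sigma_1}\,n\sqrt{\frac{\eta_{\rm dec}}{g\,\eta_{\rm enc}}}. \tag{1}
$$

Here $\sigma_1$ is the top normalized singular value of the centered relation, and $\chi$ depends only on the decoder. The factor $g$ is $1$ for separate embeddings and $2$ for shared ones. In the shared case we require the centered relation to be a normal matrix. The critical data amount and the critical learning rate are therefore two views of one boundary.

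For the *dynamics*, we use cross-entropy on equivalence relations with $k\ge3$ equal classes. In the same limit we compute the times at which training and test accuracy jump.

Section II defines the model. Section III solves it for square loss, and Section IV for cross-entropy. Section V concludes. The appendices prove the reduction to the effective theory and discuss decoder depth.

## II. Problem Formulation

A relation is a matrix $R\in\{0,1\}^{n\times n}$. The training set is given by a mask $\Omega$ with independent Bernoulli($p$) entries, where $0<p<1$. The other pairs form the test set. We write $\circ$ for the entrywise product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector.

**Model Architecture:** The output on the pair $(i,j)$ is $F_{ij}=f(x_i,y_j)$. The embeddings $x_i,y_j\in\mathbb R^d$ are unit vectors, and form the rows of $X$ and $Y$. They are either *separate* ($g=1$) or *shared* ($X=Y$, $g=2$). Their initial values satisfy

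$$
\|X_{\rm in}X_{\rm in}^T-I\|+\|Y_{\rm in}Y_{\rm in}^T-I\|\to0 .
$$

This holds for orthonormal embeddings, and in probability for uniformly random ones when $d/n\to\infty$ [16].

The decoder $f$ acts on the concatenation of its inputs. It is described by its neural tangent kernel [17], which has the form $\Theta\big((x\cdot x'+y\cdot y')/2\big)$. We assume

$$
\Theta(u)=\sum_{j\ge0}\gamma_ju^j,\qquad \gamma_j\ge0,\qquad\gamma_1,\gamma_2>0,\qquad\sum_j j^4\gamma_j<\infty. \tag{2}
$$

Every tanh network with random biases and at least one hidden layer qualifies. Its kernel is built by sums, products and compositions from Hermite series with nonnegative, rapidly decaying coefficients, and the biases make every $\gamma_j$ positive. We start from $f=0$, as is arranged by subtracting an identically initialized copy of the network [18].

**Training:** The loss $\mathcal L(F)$ is summed over training pairs. Its negative gradient is the residual $r=\Omega\circ(R-\varphi(F))$, where $\varphi$ is the identity for square loss and the sigmoid for cross-entropy. We measure time in units of $1/\eta_{\rm dec}$ and put $\eta=\eta_{\rm enc}/\eta_{\rm dec}$. The gradient flow is

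$$
\partial_tf(x,y)=\sum_{i,j}r_{ij}\,\Theta\Big(\frac{x\cdot x_i+y\cdot y_j}{2}\Big),\qquad
\dot x_i=\eta\,(I-x_ix_i^T)\sum_jr_{ij}\nabla_xf(x_i,y_j), \tag{3}
$$

with the symmetric equation for $y_j$. A shared embedding feels both forces. We take Eq. (3) as the definition of the infinite-width model. It is not a kernel method, because the inputs of the kernel are being learned.

All limits $n\to\infty$ are taken with $\Theta$, $p$ and $\kappa=gn^2\eta>0$ fixed.

**Datasets:** Call a matrix *additive* if it has the form $z\mathbf 1^T+\mathbf 1z'^T$. Let $P=I-\mathbf 1\mathbf 1^T/n$, so that $R-PRP$ is the best additive approximation of $R$. Take the singular value decomposition $PRP/n=\sum_l\sigma_lu_lv_l^T$, with $\sigma_l>0$, and write

$$
[\![q]\!]=n\sum_lq_l\,u_lv_l^T .
$$

We have $\sum_l\sigma_l^2\le1$. Since the entries of $PRP$ are bounded by $2$,

$$
\sum_l\sigma_l^2u_l(i)^2\le\frac4n,\qquad\sum_l\sigma_l^2v_l(i)^2\le\frac4n\qquad\text{for every }i. \tag{4}
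$$

For separate embeddings $R$ is arbitrary. For shared embeddings we assume that $PRP$ is normal. This covers symmetric relations. It also covers total orders, for which $PRP+(PRP)^T=-P$, and hence every relation in the experiments of [1].

## III. Many-Repon Theory: Critical Data Amount and Learning Rates

In this section we introduce the effective theory, show that it is exact (Theorem 1), and extract the phase boundary (Theorem 2).

**Effective Theory:** Expand $\Theta((u+v)/2)=\sum_{a,b}K_{ab}u^av^b$ and set

$$
c_2=K_{11},\qquad c_1=\sum_{b\ge2}K_{1b},\qquad c_0=\sum_{a,b\ge2}K_{ab},
$$

$$
c=c_0+2c_1+c_2=\Theta(1)-2\Theta(\tfrac12)+\Theta(0).
$$

For nearly orthogonal inputs, features of degree at least two merely identify the input, as is familiar from random kernel matrices [19]. So $c_2$ weights a bilinear channel, $c_1$ a channel that is linear in one embedding and looks up the other, and $c_0$ a pure lookup table.

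Each singular mode carries an embedding amplitude $\xi$ and two decoder amplitudes $w$ and $\alpha$. As functions of an internal clock $s$, they solve

$$
\xi'=\xi w+\alpha,\qquad w'=c_2\xi^2,\qquad\alpha'=c_1\xi,\qquad(\xi,w,\alpha)(0)=(1,0,0). \tag{5}
$$

Define

$$
\psi(s)=\xi^2w+2\xi\alpha-(c_2+2c_1)s,\qquad h(s)=\frac{\psi(s)+cs/p}{\sqrt\kappa}.
$$

**(Lemma 1)** The solution of Eq. (5) blows up at a time $s_*$ with

$$
\frac{\pi}{2\sqrt{c_1+c_2}}\le s_*\le\frac{\pi}{2\sqrt{c_2}}.
$$

The function $\psi$ is increasing, is $O(s^3)$ near $0$, and is at least a positive constant times $(s_*-s)^{-3}$ near $s_*$.

*Proof*: All three amplitudes are nondecreasing, and differentiation shows that

$$
\xi^2-w^2/c_2-\alpha^2/c_1=1,
$$

with the last term omitted if $c_1=0$. This is the counterpart of the conserved quantity in [1]. It gives $w'\ge c_2+w^2$, which proves the upper bound on $s_*$. It also shows that $\xi\to\infty$ at $s_*$.

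By Cauchy–Schwarz, $\xi'\le\sqrt{c_1+c_2}\;\xi\sqrt{\xi^2-1}$, that is, $(\operatorname{arcsec}\xi)'\le\sqrt{c_1+c_2}$. Integrating from $0$ gives the lower bound on $s_*$. Integrating up to $s_*$ gives $1/\xi\le\sqrt{c_1+c_2}\,(s_*-s)$. The claims about $\psi$ now follow from

$$
\psi'=2\xi'^2+c_2(\xi^4-1)+2c_1(\xi^2-1).\qquad\square \tag{6}
$$

The effective theory assigns a clock $s_l(t)$ to each mode and predicts the output

$$
\bar F=\underbrace{\beta+\frac{[\![\psi(s)]\!]}{\sqrt\kappa}}_{\text{all pairs}}+\underbrace{\frac{c}{p\sqrt\kappa}\,\Omega\circ[\![s]\!]}_{\text{training pairs only}}. \tag{7}
$$

Here $\beta(t)$ is additive, and the clocks are driven by the residual:

$$
\dot s_l=p\sqrt\kappa\,\varrho_l,\qquad s_l(0)=0,\qquad[\![\varrho]\!]=R-\varphi\big(\beta+[\![h(s)]\!]\big). \tag{8}
$$

For square loss, Eq. (8) is solved by $\beta=R-PRP$ and $\varrho_l=\sigma_l-h(s_l)$. By Lemma 1, $h$ increases from $0$ to $\infty$ on $[0,s_*)$, with $h'\ge c/(p\sqrt\kappa)$. Hence

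$$
0\le\varrho_l(t)\le\sigma_le^{-ct},\qquad s_l(t)\uparrow h^{-1}(\sigma_l)\le h^{-1}(1)<s_*. \tag{9}
$$

**(Theorem 1)** Train the model of Section II with square loss, on any sequence of relations allowed there. With probability tending to one, the flow converges to zero training loss. For each fixed $t\in(0,\infty]$,

$$
\frac1n\|F(t)-\bar F(t)\|_F\to0\quad\text{in probability},
$$

and the mean squared test error is

$$
\mathcal E(t)=\sum_l\Big(\sigma_l-\frac{\psi(s_l(t))}{\sqrt\kappa}\Big)^2+o_P(1). \tag{10}
$$

Moreover $\max_i\|x_i(t)-x_i(0)\|\to0$ in probability, and likewise for the $y_j$.

*Proof*: The statements about $F$ and the embeddings are proved in Appendix A for finite $t$, and in Appendix B for $t=\infty$. On test pairs, $R-\bar F$ equals the deterministic matrix $D=[\![\sigma-\psi(s)/\sqrt\kappa]\!]$. Its rows have norm $O(\sqrt n)$ by Eq. (4), so $\sum D_{ij}^4=O(n^3)$. Chebyshev's inequality gives $\sum(1-\Omega_{ij})D_{ij}^2=(1-p)\|D\|_F^2+o_P(n^2)$, which proves Eq. (10). $\square$

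No clock can pass $s_*$. The lookup table can therefore hold only a bounded amount of each mode, namely

$$
\tau=\frac{\chi}{p\sqrt\kappa}=\chi\,\frac nm\sqrt{\frac{\eta_{\rm dec}}{g\,\eta_{\rm enc}}},\qquad\chi=c\,s_*. \tag{11}
$$

**(Theorem 2)** For every $\epsilon>0$ there is $p_0>0$, depending only on $\epsilon$ and $\Theta$, such that for $p\le p_0$, every $\kappa$ and every mode,

$$
(1-\epsilon)\min(\sigma_l,\tau)\le\sigma_l-\frac{\psi(s_l(\infty))}{\sqrt\kappa}\le\min(\sigma_l,\tau).
$$

The upper bound holds for every $p$. Thus, in the setting of Theorem 1, let $n\to\infty$ and then $p\to0$ at fixed $\tau$. Up to vanishing errors, the final test predictor and its mean squared error are

$$
R-PRP+[\![(\sigma-\tau)_+]\!]\qquad\text{and}\qquad\sum_l\min(\sigma_l,\tau)^2. \tag{12}
$$

*Proof*: Write $s=s_l(\infty)$. The equation $h(s)=\sigma_l$ reads

$$
\sigma_l=\frac{\tau s}{s_*}\Big(1+\frac{p\,\psi(s)}{cs}\Big),
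$$

and the quantity to be bounded is $\tau s/s_*$. It is at most $\tau$ and at most $\sigma_l$. If $s\ge(1-\epsilon)s_*$, it is at least $(1-\epsilon)\tau$. Otherwise Lemma 1 bounds $\psi(s)/(cs)$ by a constant $C$ depending only on $\epsilon$ and $\Theta$, so it is at least $\sigma_l/(1+Cp)$. Take $p_0=\epsilon/C$. $\square$

In this limit, if $\tau\ge\sigma_1$, the network interpolates its training set but predicts only the additive part of $R$ elsewhere. If $\tau<\sigma_1$, every mode above $\tau$ generalizes. This is Eq. (1). Table I evaluates the result on the relations of [1].

**Table I.** Spectra and limiting test errors.

| Relation | Singular values $\sigma_l$ | Test error in Eq. (12) |
|---|---|---|
| Equality modulo $k$, with $k$ dividing $n$ | $1/k$, repeated $k-1$ times | $(k-1)\min(1/k,\tau)^2$ |
| Complete bipartite, parts of sizes $an$ and $(1-a)n$ | $2a(1-a)$ | $\min(2a(1-a),\tau)^2$ |
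| Total order | $1/(2n\sin(\pi l/n))$ for $1\le l<n$ | $2\sum_{l\ge1}\min(1/(2\pi l),\tau)^2$ |

The last row uses $\mathbf 1\{i<j\}=((i-j)\bmod n)/n-(i-j)/n$, which is a circulant matrix plus an additive one. For this relation the additive part already classifies almost all pairs correctly, so the transition concerns squared error only.

**Discussion:** The matrix $[\![(\sigma-\tau)_+]\!]$ minimizes $\frac12\|PRP-G\|_F^2+n\tau\|G\|_*$ over $G$, where $\|\cdot\|_*$ is the nuclear norm. The network thus behaves as if it had a nuclear-norm penalty set by the learning rates, although it has no regularizer and no built-in factorization.

Theorem 1 also shows that repon collisions are unnecessary in this regime. For equality modulo $k$, the test error can be made arbitrarily small while all distances between embeddings remain $\sqrt2+o(1)$. Generalization comes from a small coherent displacement of all the repons.

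## IV. Critical Training Time for Generalization

In this section we use cross-entropy. Let $R$ be an equivalence relation with a fixed number $k\ge3$ of equal classes, so that $PRP=R-\mathbf 1\mathbf 1^T/k$.

**Effective Theory:** For $q\in(0,1]$ define two logits

$$
F_+=\log\frac{k-(k-1)q}{(k-1)q},\qquad F_-=\log\frac q{k-q}.
$$

If related pairs have logit $F_+$ and unrelated pairs have logit $F_-$, then $R-\varphi(F)=q\,PRP$. The gap $H=F_+-F_-$ decreases from $\infty$ to $0$ as $q$ increases, which defines a function $q(H)$. From $e^Hq^2=(k-q)(k-(k-1)q)/(k-1)$ we get

$$
e^{-H/2}\le q(H)\le\frac k{\sqrt{k-1}}\,e^{-H/2}. \tag{13}
$$

All modes share one clock $s$. Eq. (8) is solved by $H=kh(s)$, $\varrho=q(H)/k$ and $\beta=\beta_0\mathbf 1\mathbf 1^T$, where $\beta_0=(F_++(k-1)F_-)/k$. In terms of $\mu=k\tau s/s_*$,

$$
\dot\mu=c\,q(H),\qquad H=\mu+\frac{k\tau p}{\chi}\,\psi\Big(\frac{s_*\mu}{k\tau}\Big),\qquad\mu(0)=0, \tag{14}
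$$

and Eq. (7) becomes

$$
\bar F_{ij}=\beta_0+(H-\mu+\mu\,\Omega_{ij})(R_{ij}-1/k).
$$

By Lemma 1 and Eq. (13), $\int^{s_*}ds/q=\infty$. Hence $\mu(t)<k\tau$ for all finite $t$. Finally, define

$$
t_{\rm train}=\frac1c\int_0^{\min\{k\tau,\,\log(2k-3)\}}\frac{dH}{q(H)},\qquad t_{\rm test}=\frac1c\int_0^{k\tau}\frac{dH}{q(H)}.
$$

**(Theorem 3)** Train the model of Section II with cross-entropy on this relation.

(a) For fixed $t>0$ and $\epsilon>0$, the fraction of pairs with $|F_{ij}(t)-\bar F_{ij}(t)|>\epsilon$ tends to zero in probability.

(b) Fix $\tau>0$ and a time $t>0$ different from $t_{\rm train}$ and $t_{\rm test}$. For all sufficiently small $p$, with $\kappa$ determined by Eq. (11), the following limits hold in probability as $n\to\infty$:

$$
\text{training accuracy}\to\begin{cases}1-1/k,&t<t_{\rm train},\\1,&t>t_{\rm train},\end{cases}\qquad
\text{test accuracy}\to\begin{cases}1-1/k,&t<t_{\rm test},\\1,&t>t_{\rm test}.\end{cases}
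$$

The two times satisfy

$$
t_{\rm train}\le\frac2c\sqrt{2k-3},\qquad\frac{\sqrt{k-1}}k\le\frac{c\,t_{\rm test}}{2(e^{k\tau/2}-1)}\le1 .
$$

*Proof*: Part (a) is proved in Appendix A, and the bounds on the times follow from Eq. (13). It remains to find the signs of $\bar F$. Since $k\ge3$, we always have $F_-<0$ and $F_++F_-<0$, and hence $\beta_0<0$. Also $F_+>0$ exactly when $H>\log(2k-3)$.

As $p\to0$, the function $H(\mu)$ in Eq. (14) converges to $\mu$ uniformly on compact subsets of $[0,k\tau)$. So for $t<t_{\rm test}$, both $\mu(t)$ and $H(t)$ converge to the solution of $\dot\mu_0=cq(\mu_0)$ with $\mu_0(0)=0$. Both test logits then converge to the same negative number. The training logits $F_\pm$ have the correct signs if $\mu_0(t)>\log(2k-3)$, and are both negative if $\mu_0(t)<\log(2k-3)$.

For $t>t_{\rm test}$ we claim that $H(t)\to\infty$. Otherwise $H(t)\le C$ along a sequence $p\to0$, and then $\dot\mu\ge cq(C)$ throughout $[0,t]$. Since $\mu_0(t_{\rm test})=k\tau$, this gives

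$$
\liminf\mu(t)\ge k\tau+(t-t_{\rm test})\,c\,q(C),
$$

which contradicts $\mu<k\tau$. Therefore $F_\pm\to\pm\infty$. The test logits differ from $F_\pm$ by at most $k\tau$, so all signs are correct. $\square$

**Discussion:** Theorem 3 produces the three phases seen in the learning-rate scans of [1].

- If $k\tau<\log(2k-3)$, training and test accuracy jump together. This is generalization.
- If $k\tau>\log(2k-3)$, training accuracy jumps at a time independent of $\tau$, and test accuracy follows at a time of order $e^{k\tau/2}$. This is grokking.
- With a long training budget $T$, the second jump is missed once $k\tau>2\log(cT)+O_k(1)$. This appears as memorization.

## V. Conclusion

We have derived the memorization–generalization transition in relation learning from the gradient flow of a wide nonlinear network. When the training fraction is small, the data amount, the learning rates and the decoder combine into one number $\tau$. Under square loss, $\tau$ caps how much of each singular mode can be memorized. Under cross-entropy on equivalence relations, it sets the logarithm of the grokking time.

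The proofs require $d\ge n$, normalized embeddings and an infinitely wide decoder, so they do not cover the two-dimensional embeddings used in [1]. They also take $n\to\infty$ before $p\to0$. Extrapolating Eq. (1) to equal learning rates suggests that $m$ of order $n$ suffices for an equivalence relation, which is the description-length scale of [1]. We have not proved this extrapolation.

## Appendix A: Derivation of Eq. (7)

We treat both losses together on a fixed interval $[0,T]$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\Theta,p,\kappa,T$ and $k$. Estimates hold with probability tending to one, and $o(\cdot)$ is meant in probability.

In both settings Eq. (8) holds with $0\le\varrho_l\le\sigma_l$. The clock $s_l$ is a function of $\sigma_l$ and stays a fixed distance below $s_*$. Also $\|\beta\|_F=O(n)$, and $\mathcal L(\bar F(t))$ is $O(n^2)$-Lipschitz in $t$.

The main difficulty is that the additive part of the decoder relaxes at rates that diverge with $n$. We control it by energy estimates and apply Grönwall's inequality to the rest.

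**Step 1: Parameters.** Write

$$
f(x,y)=\sum_{a,b\ge0}\sqrt{K_{ab}}\,\langle x^{\otimes a},\theta_{ab}\,y^{\otimes b}\rangle,\qquad\|\theta\|^2=\sum_{a,b}\|\theta_{ab}\|_F^2,\qquad\theta(0)=0 .
$$

Let $X_a$ have rows $x_i^{\otimes a}$, so that $X_0=\mathbf 1$. Then Eq. (3) is equivalent to

$$
F=\sum_{a,b}\sqrt{K_{ab}}\,X_a\theta_{ab}Y_b^T,\qquad\dot\theta_{ab}=\sqrt{K_{ab}}\,X_a^TrY_b,\qquad\dot X=\eta\Phi_X,\qquad\dot Y=\eta\Phi_Y,
$$

with $\dot X=\eta(\Phi_X+\Phi_Y)$ in the shared case. Row $i$ of $\Phi_X$ is

$$
\sum_{a\ge1,\,b\ge0}\sqrt{K_{ab}}\;J_a(x_i)\,\theta_{ab}Y_b^Tr^Te_i,
$$

where $J_a(x)$ is the adjoint of the differential of $x\mapsto x^{\otimes a}$ on the sphere. This is a gradient flow with initial loss at most $n^2$. It therefore exists for all time and satisfies

$$
\int_0^\infty\|\dot\theta\|^2dt\le n^2,\qquad\|\theta(t)\|\le n\sqrt t,\qquad\|r\|_F=O(n). \tag{A1}
$$

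Let $\theta^\sharp$ collect the blocks with $a,b\ge1$, and let $\theta^\flat$ collect the others. Split $F$ and $\Phi$ accordingly. The matrix $F^\flat$ is additive.

For $a\ge1$, the Schur product theorem gives $\|X_a\|\le\|X\|$. Telescoping gives

$$
\|X_a-X'_a\|_F\le a\|X-X'\|_F,\qquad\|J_a(x)\|\le a,\qquad\|J_a(x)-J_a(x')\|\le2a^2\|x-x'\|.
$$

We sum over $a,b$ using Cauchy–Schwarz and Eq. (2), and obtain the following fact.

> **(L)** Where $\|X\|,\|Y\|=O(1)$ and $\|\theta^\sharp\|,\|r\|_F=O(n)$, the quantities $F^\sharp$, $\dot\theta^\sharp$ and $\Phi^\sharp/n$ are $O(1)$-Lipschitz functions of $(nX,nY,\theta^\sharp,r)$ in Frobenius norm.

The same bounds give

$$
\|\Phi^\flat_X\|_F+\|\Phi^\flat_Y\|_F\lesssim\big(\|r\mathbf 1\|+\|r^T\mathbf 1\|\big)\|\theta^\flat\|. \tag{A2}
$$

**Step 2: The mask.** Put $\rho=[\![\varrho]\!]$, and write $\bar r=\Omega\circ\rho=p\rho+N$. By Eq. (8), $\bar r$ is the residual of $\bar F$. The rows and columns of $\rho$ sum to zero, and by Eq. (4) they have norm $O(\sqrt n)$.

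The entries of $N$ are independent and centered, with $|N_{ij}|\le|\rho_{ij}|$. Hence

$$
\mathbb E\|N\|^4\le\mathbb E\operatorname{tr}\big[(NN^T)^2\big]\le\sum_i\Big(\sum_j\rho_{ij}^2\Big)^2+\sum_j\Big(\sum_i\rho_{ij}^2\Big)^2\lesssim n^3 .
$$

Define

$$
\delta=n^{-1/4}+\|X_{\rm in}X_{\rm in}^T-I\|+\|Y_{\rm in}Y_{\rm in}^T-I\|,\qquad\nu(t)=\|N(t)\|+\delta n,\qquad\varepsilon^2=\int_0^T\nu^2dt .
$$

Then $\delta n\lesssim\varepsilon=o(n)$, and $\nu(t)=o(n)$ for each fixed $t$.

The same moment bound gives $\|\Omega-p\mathbf 1\mathbf 1^T\|=o(n)$. By Hoeffding's inequality, all row and column sums of $\Omega$ are $pn+o(n)$. Any additive matrix can be written $\zeta=z\mathbf 1^T+\mathbf 1z'^T$ with $z'\perp\mathbf 1$, and then $\|\zeta\|_F^2=n(\|z\|^2+\|z'\|^2)$. Expanding $\sum(\Omega_{ij}-p)(z_i+z'_j)^2$ now gives

$$
\|\Omega\circ\zeta\|_F^2\ge\tfrac p2\|\zeta\|_F^2\qquad\text{for all additive }\zeta. \tag{A3}
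$$

**Step 3: An approximate solution.** Define

$$
U=I+\sum_l(\xi(s_l)-1)u_lu_l^T,\qquad V=I+\sum_l(\xi(s_l)-1)v_lv_l^T,
$$

$$
W=\frac{[\![w(s)]\!]}{\sqrt\kappa},\qquad A=\frac{[\![\alpha(s)]\!]}{\sqrt\kappa},\qquad Z=\frac{[\![s]\!]}{p\sqrt\kappa}.
$$

If $PRP$ is normal then $U=V$. Eqs. (5) and (8) give

$$
\dot Z=\rho,\quad\dot W=pc_2U\rho V,\quad\dot A=pc_1U\rho=pc_1\rho V,\quad\dot U=\frac{\kappa p}{n^2}\,\rho\,(VW^T+A^T), \tag{A4}
$$

and symmetrically for $\dot V$. We have $U,V\succeq I$. Since $\xi'(0)=0$ and $s_l,\dot s_l=O(\sigma_l)$, both $\xi(s_l)-1$ and its time derivative are $O(\sigma_l^2)$. By Eq. (4), all entries of $U-I$ and $\dot U$ are therefore $O(1/n)$. The same holds for $V$.

Let $\hat X$ be $UX_{\rm in}$ with its rows normalized, and define $\hat Y$ from $VY_{\rm in}$ in the same way. The squared norm of row $i$ of $UX_{\rm in}$ is

$$
1+2\big((U-I)X_{\rm in}X_{\rm in}^T\big)_{ii}+O(1/n)=1+O(\delta/\sqrt n).
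$$

Hence $\|\hat X-UX_{\rm in}\|_F=O(\delta)$.

Put $\Gamma=\hat X(t)\hat X(t')^T$. Then $\|\Gamma-U(t)U(t')\|=O(\delta)$, so the rows and columns of $\Gamma-I$ have norm $O(\delta)$. Since $|\Gamma_{ij}|\le1$, bounding absolute row and column sums gives

$$
\|\Gamma^{\circ a}-I\|\lesssim a\delta\qquad(a\ge2).
$$

Also $\|\Gamma^{\circ a}\|=O(1)$ for all $a\ge1$, by Step 1. The same holds for $\Gamma'=\hat Y(t)\hat Y(t')^T$, with $V$ in place of $U$.

For $a,b\ge1$, define $\hat\theta_{ab}(t)=\sqrt{K_{ab}}\int_0^t\hat X_a^T\bar r\,\hat Y_b\,dt'$. Then $\|\hat\theta\|=O(n)$. We now compute the output and the force at $(\hat X,\hat Y,\hat\theta,\bar r)$. All errors are in Frobenius norm.

*Output.* The output is

$$
\hat F(t)=\int_0^t\sum_{a,b\ge1}K_{ab}\,\Gamma^{\circ a}\,\bar r(t')\,(\Gamma'^{\circ b})^T\,dt' .
$$

Replacing the powers of $\Gamma$ and $\Gamma'$ by the approximations above costs $O(\delta n)$. Now substitute $\bar r=p\rho+N$. Because $\|U(t)U(t')-I\|_F=O(1)$, dropping the factors $U$ and $V$ next to $N$ costs $O(\|N\|)$. By Eq. (A4),

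$$
\hat F=UWV+UA+AV+pc_0Z+c\,(\Omega\circ Z-pZ)+O(\varepsilon)=\bar F-\beta+O(\varepsilon). \tag{A5}
$$

*Force.* Before projection onto the tangent spaces, the force on $X$ is

$$
\int_0^t\sum_{a,b\ge1}aK_{ab}\,\big(\Gamma^{\circ(a-1)}\circ Q_b\big)\,\hat X(t')\,dt',\qquad Q_b=\bar r(t)\,\Gamma'^{\circ b}\,\bar r(t')^T .
$$

The entries of $Q_b$ are $O(n)$, because the rows of $\bar r$ have norm $O(\sqrt n)$. Since $\|\Gamma\|_F=O(\sqrt n)$, the terms with $a\ge2$ total $O(n^{3/2})$. In the terms with $a=1$, replace $\bar r$ by $p\rho$, replace $\Gamma'^{\circ b}$ by its approximation, and replace $\hat X$ by $UX_{\rm in}$. Up to an error $O(n(\nu(t)+\varepsilon))$, the result is

$$
p\rho\,(VW^T+A^T)X_{\rm in}=\frac{n^2}\kappa\,\dot UX_{\rm in}.
$$

Row $i$ of $\dot UX_{\rm in}$ has component $(\dot UX_{\rm in}\hat X^T)_{ii}=O(\delta/\sqrt n)$ along $\hat x_i$. The projection therefore adds an error of only $O(\delta n^2)$. Integrating in time gives

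$$
\hat X(t)=X_{\rm in}+\eta\int_0^t\hat\Phi\,dt'+O(\varepsilon/n), \tag{A6}
$$

where $\hat\Phi$ is the total force on $X$. In the shared case this uses $U=V$ and $\eta=\kappa/(2n^2)$. The same holds for $\hat Y$.

**Step 4: Centering the residual.** Let $\Omega\circ\zeta$ be the orthogonal projection of $\bar r$ onto the masked additive matrices, and put $\tilde r=\bar r-\Omega\circ\zeta$. Then $\tilde r$ is orthogonal to every additive matrix. Since $\zeta$ has rank at most two,

$$
\|\Omega\circ\zeta\|_F^2=\langle\bar r,\zeta\rangle=\langle N,\zeta\rangle\le\sqrt2\,\|N\|\,\|\zeta\|_F .
$$

By Eq. (A3), $\|\zeta\|_F\lesssim\|N\|$.

We claim that $\tilde r$ is the residual of some $\tilde F$ with $\|\tilde F-\bar F\|_F\lesssim\nu$. For square loss, take $\tilde F=\bar F+\Omega\circ\zeta$.

For cross-entropy, the entries of $\bar F$ are bounded, so it suffices to show that $\zeta=o(1)$ entrywise. Here $N(t)=q(H(t))N(0)$, so it is enough to consider $t=0$. Write $\zeta=z\mathbf 1^T+\mathbf 1z'^T$ with $z'\perp\mathbf 1$. The equation $\tilde r\mathbf 1=0$ reads

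$$
(\Omega\mathbf 1)_i\,z_i=(N\mathbf 1)_i-(\Omega z')_i .
$$

The first term on the right is $o(n)$ uniformly in $i$, by Hoeffding's inequality. The second is at most $\sqrt n\|z'\|\lesssim\|N\|=o(n)$ in absolute value. Hence $\max_i|z_i|=o(1)$. The column equations give the same for $z'$, which proves the claim.

**Step 5: Stability.** Let

$$
\Delta=\|\theta^\sharp-\hat\theta\|+n\|X-\hat X\|_F+n\|Y-\hat Y\|_F,\qquad e=\|r-\tilde r\|_F .
$$

We work up to the first time at which $\Delta=n/4$. Until then (L) applies, and $XX^T,YY^T\succeq I/4$. Since $K_{10}=K_{01}>0$, the equations for $\theta_{10}$ and $\theta_{01}$ give

$$
\|r\mathbf 1\|+\|r^T\mathbf 1\|\lesssim\|\dot\theta\|. \tag{A7}
$$

As $\beta$ is additive with norm $O(n)$, we get $|\langle r,\beta\rangle|\lesssim\sqrt n\,\|\dot\theta\|$. By Eq. (A1),

$$
\int|\langle r,\beta\rangle|\,dt\lesssim n^{3/2}\lesssim\varepsilon^2 .
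$$

The function $\varphi$ is increasing and $1$-Lipschitz, so $e^2\le\langle\tilde r-r,F-\tilde F\rangle$. By (L), Eq. (A5) and Step 4,

$$
F-\tilde F=(F^\flat-\beta)+O(\Delta+\nu+\varepsilon).
$$

The bracket is additive, hence orthogonal to $\tilde r$. Moreover $\langle r,F^\flat\rangle=\frac12\frac d{dt}\|\theta^\flat\|^2$. Therefore

$$
e^2+\frac12\frac d{dt}\|\theta^\flat\|^2\le\langle r,\beta\rangle+O\big(e\,(\Delta+\nu+\varepsilon)\big).
$$

Young's inequality and integration give

$$
\int_0^te^2\,dt'+\sup_{[0,t]}\|\theta^\flat\|^2\lesssim\varepsilon^2+\int_0^t\Delta^2\,dt'. \tag{A8}
$$

Now subtract the equations of the approximate solution from the true ones. Using (L) and Eqs. (A2), (A6) and (A7),

$$
\Delta(t)\lesssim\varepsilon+\int_0^t(\Delta+e+\nu)\,dt'+\frac1n\sup_{[0,t]}\|\theta^\flat\|\int_0^t\|\dot\theta\|\,dt' .
$$

By Eqs. (A1) and (A8), this yields $\Delta(t)^2\lesssim\varepsilon^2+\int_0^t\Delta^2\,dt'$. Grönwall's inequality gives $\Delta\lesssim\varepsilon=o(n)$, so the stopping time is never reached. On all of $[0,T]$,

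$$
\Delta+\|\theta^\flat\|\lesssim\varepsilon,\qquad F-\bar F=(F^\flat-\beta)+O(\varepsilon). \tag{A9}
$$

The rows of $\hat X-X_{\rm in}$ and $\hat Y-Y_{\rm in}$ have norm $O(n^{-1/2})$. So every embedding has moved by $o(1)$.

**Step 6: The additive part.** Fix $0<\omega<t\le T$. By convexity and Eq. (A9),

$$
\mathcal L(F)-\mathcal L(\bar F)\le-\langle r,F-\bar F\rangle=-\frac12\frac d{dt}\|\theta^\flat\|^2+\langle r,\beta\rangle+O(n\varepsilon).
$$

The integral of the right side over $[t-\omega,t]$ is $o(n^2)$. The true loss is nonincreasing, and $\mathcal L(\bar F)$ is $O(n^2)$-Lipschitz in time. Hence at time $t$ the left side is at most $O(\omega n^2)+o(n^2)/\omega$. Since $\omega$ is arbitrary, it is at most $o(n^2)$.

On the other hand, $\mathcal L$ is convex with $1$-Lipschitz gradient, so

$$
\mathcal L(F)-\mathcal L(\tilde F)\ge-\langle\tilde r,F-\tilde F\rangle+\tfrac12e^2=\tfrac12e^2-o(n^2).
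$$

Also $\mathcal L(\tilde F)-\mathcal L(\bar F)=O(n\nu(t))=o(n^2)$. Thus $e(t)=o(n)$, and so $\|r-\bar r\|_F=o(n)$ at time $t$.

For square loss, this says that $\|\Omega\circ(F-\bar F)\|_F=o(n)$. Eqs. (A9) and (A3) give $\|F^\flat-\beta\|_F=o(n)$. This proves Theorem 1 for finite $t$.

For cross-entropy, $\bar F$ is bounded and $\varphi$ is strictly increasing. So for each $\epsilon>0$, only $o(n^2)$ training pairs have $|F_{ij}-\bar F_{ij}|>\epsilon$. By Eq. (A9), the set

$$
S=\{(i,j):|(F^\flat-\beta)_{ij}|>2\epsilon\}
$$

contains $o(n^2)$ training pairs. A set of the form $\{|z_i+z'_j|>2\epsilon\}$ is determined by the relative order of the $3n$ numbers $z_i$ and $\pm2\epsilon-z'_j$. There are therefore $e^{O(n\log n)}$ such sets. By Hoeffding's inequality and a union bound, every such set $S'$ contains at least $p|S'|-o(n^2)$ training pairs. Hence $|S|=o(n^2)$, and Eq. (A9) proves Theorem 3(a). $\square$

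## Appendix B: The Limit of Infinite Training Time

We use square loss, and the constants in this appendix do not depend on $T$. By Eq. (9), the bounds $\|\hat X\|,\|\hat Y\|=O(1)$ and $\|\hat\theta\|=O(n)$ are uniform in time. For fixed $T$ and large $n$, Appendix A transfers them to $X$, $Y$ and $\theta^\sharp$ at time $T$. It also gives $\mathcal L(T)=O(n^2e^{-2cT})$ and $XX^T,YY^T\succeq(1-o(1))I$.

As long as $XX^T,YY^T\succeq I/4$,

$$
-\dot{\mathcal L}\ge\|\dot\theta_{11}\|_F^2=c_2\|X^TrY\|_F^2\ge\frac{c_2}8\mathcal L .
$$

The remaining length of the trajectory, in the metric of the gradient flow, is then

$$
\int_T\sqrt{-\dot{\mathcal L}}\,dt\le\int_T\frac{-\dot{\mathcal L}}{\sqrt{c_2\mathcal L/8}}\,dt=O(ne^{-cT}).
$$

Thus $\theta$ moves by $O(ne^{-cT})$. The matrices $X$ and $Y$ move by $O(\sqrt\eta\,ne^{-cT})=O(e^{-cT})$ in Frobenius norm. For large $T$, the condition on $XX^T$ and $YY^T$ therefore never fails, and the flow converges to zero loss.

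By (L), $F^\sharp$ changes by $O(ne^{-cT})$ after time $T$. So does $\Omega\circ F$, because the residual stays that small. By Eq. (A3), so does $F^\flat$. Finally, $\|\bar F(\infty)-\bar F(T)\|_F=O(ne^{-cT})$ by Eq. (9). Letting $n\to\infty$ and then $T\to\infty$ completes the proof of Theorem 1. $\square$

## Appendix C: Decoder Depth

Refs. [1, 2] report a Goldilocks zone: decoders fail when they are too simple and when they are too complex. Our model has such a zone. An affine decoder has additive output, so it cannot fit $PRP$. For any fixed decoder satisfying Eq. (2), Theorem 2 makes the test errors for the relations of Table I small once $\kappa$ is large.

To treat very deep decoders, put $\lambda=c_1+c_2$. The proof of Lemma 1 gives $\xi\le\sec(\sqrt\lambda s)$, and Eq. (6) gives $\psi'\le4\lambda\xi^2(\xi^2-1)$. Hence

$$
\psi(s)\le\tfrac43\sqrt\lambda\,\tan^3(\sqrt\lambda s)\le6\lambda^2s^3\qquad\text{for }\sqrt\lambda s\le1 .
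$$

Under square loss $s_l\le p\sqrt\kappa\,\sigma_l/c$. So whenever $p\sqrt{\kappa\lambda}\le c$, the generalizing amplitude obeys

$$
\frac{\psi(s_l)}{\sqrt\kappa}\le\frac{6p^3\kappa\lambda^2}{c^3}\,\sigma_l^3 .
$$

Consider decoders of depth $L$ with $\Theta_L(1)\to\infty$ and $\Theta_L(3/4)\le B$. This is the behavior found for tanh networks initialized in the chaotic phase [20]. Then $c\ge\Theta_L(1)-2B$, while convexity gives $\lambda\le\Theta_L'(1/2)/2\le2B$. At fixed $p$ and $\kappa$, every generalizing amplitude therefore vanishes as $L\to\infty$, although the training loss still converges to zero.

## References

[1] D. D. Baek, Z. Liu and M. Tegmark, *GenEFT: Understanding statics and dynamics of model generalization via physics-inspired effective theory*, arXiv:2402.05916.

[2] Z. Liu et al., *Towards understanding grokking: An effective theory of representation learning*, arXiv:2205.10343.

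[3] H. AlQuabeh et al., *Mechanistic insights into grokking from the embedding layer*, arXiv:2505.15624.

[4] A. Power et al., *Grokking: Generalization beyond overfitting on small algorithmic datasets*, arXiv:2201.02177.

[5] L. van Rossem and A. M. Saxe, *When representations align: Universality in representation learning dynamics*, ICML (2024).

[6] D. Xu et al., *Rethinking neural vs. matrix-factorization collaborative filtering: The theoretical perspectives*, arXiv:2110.12141.

[7] L. Cheng and S. Lippl, *A mathematical theory of balancing relational generalization and memorization*, arXiv:2605.22972.

[8] A. M. Saxe, J. L. McClelland and S. Ganguli, *Exact solutions to the nonlinear dynamics of learning in deep linear neural networks*, ICLR (2014).

[9] D. Kunin et al., *Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning*, NeurIPS (2024).

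[10] J. Ma and S. Fattahi, *Convergence of gradient descent with small initialization for unregularized matrix completion*, arXiv:2402.06756.

[11] C. You, Z. Zhu, Q. Qu and Y. Ma, *Robust recovery via implicit bias of discrepant learning rates for double over-parameterization*, arXiv:2006.08857.

[12] K. Lyu et al., *Dichotomy of early and late phase implicit biases can provably induce grokking*, ICLR (2024).

[13] M. A. Mohamadi et al., *Why do you grok? A theoretical analysis on grokking modular addition*, ICML (2024).

[14] T. Kumar et al., *Grokking as the transition from lazy to rich training dynamics*, ICLR (2024).

[15] B. M. Gning and E. Dohmatob, *Statistical vignettes on the grokking phenomenon*, arXiv:2610.18811.

[16] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[17] A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: Convergence and generalization in neural networks*, NeurIPS (2018).

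[18] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS (2019).

[19] N. El Karoui, *The spectrum of kernel random matrices*, Ann. Statist. **38**, 1 (2010).

[20] L. Xiao, J. Pennington and S. S. Schoenholz, *Disentangling trainability and generalization in deep neural networks*, ICML (2020).
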